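# THE SAMPLE COMPLEXITY OF NORMALIZED CONVOLUTIONAL NETWORKS IS QUADRATIC IN THE FILTER SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Small filters are a standard choice in convolutional networks, and norm based bounds on the Rademacher complexity have been used to explain this choice. Those bounds contain the product of all the filter sizes, which mixes the capacity of a network with its ability to amplify the input. We determine the effect of the filter size when the amplification is fixed by the operator norms of the layers. For ReLU networks of any width and depth, we show that the product can be replaced by a sum over pairs of adjacent layers, at the rate $1/\sqrt m$ for $m$ samples, up to logarithms. For fully connected ReLU networks this improves the best known width independent bound of this form, whose rate is $m^{-1/4}$. We also prove a nearly matching lower bound by showing that two convolutional layers can store and decode Reed–Muller codes. At every fixed depth of at least two, the sample complexity is quadratic in the filter size and quartic in the kernel norm, up to subpolynomial factors.

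## 1 INTRODUCTION

Convolutional neural networks (CNNs) are usually built from many layers with small filters (Simonyan & Zisserman, 2015). It is natural to ask whether this design helps generalization, and by how much. We study the question through the empirical Rademacher complexity (ERC), which controls the difference between the training and the testing error (Bartlett & Mendelson, 2002).

Neyshabur et al. (2015) and Golowich et al. (2018) bounded the ERC by the product of the Frobenius norms of the layers. Sokolić et al. (2016) stated a version for CNNs that contains the product of the filter sizes. They read it as an argument for small filters, and observed that exponential growth with the depth does not agree with practice. Bounds that measure amplification separately, by operator norms, depend on the width either directly or through a $(2,1)$-norm. See Bartlett et al. (2017) and Neyshabur et al. (2018), and for CNNs, Long & Sedghi (2020) and Ledent et al. (2021). Vardi et al. (2022) analyzed networks with one hidden layer, including the role of overlapping patches. The closest work is by Shamir (2026), who removed the width from such bounds for deep fully connected networks, at the price of $\epsilon^{-4}$ samples for accuracy $\epsilon$.

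We prove two results:

- First, we bound the ERC of deep CNNs of any width by the product of the operator norms times a sum over adjacent layers. The bound requires $\tilde{\mathcal O}(\epsilon^{-2})$ samples, does not depend on the length of the input, and allows strides and pooling.
- Second, we show that its dependence on the filter size and on the kernel norm is optimal up to subpolynomial factors, already with two hidden layers. This gives a comparison of small and large filters that sets an upper bound against a lower bound.

### 1.1 BACKGROUND

We consider signals with one spatial dimension. A signal with $k$ channels is an element of $\ell_2(\mathbb Z;\mathbb R^k)$, and finite signals are padded with zeros. Layer $l$ has a filter size $a_l$, a stride $s_l\le a_l$, and a kernel $\mathbf K_l$ with taps $\mathbf K_l[\tau]\in\mathbb R^{k_l\times k_{l-1}}$. The network is

$$(\mathbf W_lu)(t)=\sum_{\tau=0}^{a_l-1}\mathbf K_l[\tau]\,u(s_lt+\tau),\qquad f^l(\mathbf x)=\Phi_l\big(\mathbf W_lf^{l-1}(\mathbf x)\big),\quad l=1,\dots,L,\tag{1}$$

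with $f^0(\mathbf x)=\mathbf x$ and output $g(\mathbf x)=\langle\mathbf v,f^L(\mathbf x)\rangle$.

The map $\Phi_l:\ell_2(\mathbb Z)\to\ell_2(\mathbb Z)$ is fixed and acts on each channel separately. We assume that it is 1-Lipschitz and positively homogeneous. The main example is the ReLU $[\cdot]_+$, which may be followed by cropping, or by max or average pooling over disjoint windows. Fully connected networks are the case $a_l=s_l=1$, with inputs supported at one position.

Write $\|\mathbf W_l\|$ for the operator norm on $\ell_2$, and $\|\mathbf K_l\|_F^2=\sum_\tau\|\mathbf K_l[\tau]\|_F^2$. We study the class

$$\mathcal G=\big\{g:\ \|\mathbf v\|_2\le1,\ \ \|\mathbf W_l\|\le\rho_l,\ \ \|\mathbf K_l\|_F\le b_l,\ \ l=1,\dots,L\big\},\tag{2}$$

in which the widths $k_1,\dots,k_L$ are unrestricted. Each position lies in at most $o_l=\lceil a_l/s_l\rceil$ patches, so $\|\mathbf W_l\|\le\sqrt{o_l}\,\|\mathbf K_l\|_F$. We may therefore assume that

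$$r_l=o_l\,b_l^2/\rho_l^2\ \ge\ 1 .\tag{3}$$

We put $r_{L+1}=1$ and $\rho=\prod_l\rho_l$. For inputs $\mathbf x_1,\dots,\mathbf x_m$ and independent uniform signs $\xi_i$, the ERC is

$$\hat R_m(\mathcal G)=\mathbb E_\xi\Big[\frac1m\sup_{g\in\mathcal G}\Big|\sum_{i=1}^m\xi_ig(\mathbf x_i)\Big|\Big].\tag{4}$$

The sample complexity $N(\epsilon)$ is the smallest sample size from which on the ERC is at most $\epsilon$ for all inputs in the unit ball. A set of inputs is *shattered with margin $\gamma$* if, for some fixed threshold, every binary labeling is realized by a function in $\mathcal G$ whose values are at distance at least $\gamma$ from the threshold.

Throughout, $C$ denotes universal constants and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$.

## 2 Operator Norm Based Regularization

We begin with the two results that are closest to ours. The bound of Sokolić et al. (2016) contains the factor $\prod_l\sqrt{a_l}\,b_l$, together with $2^{L+1/2}$ and the square root of the number of output positions. For unit strides the first factor equals $\rho\sqrt{r_1r_2\cdots r_L}$. For fully connected networks, the following result avoids this product.

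**Theorem 1** (Theorem 1 in (Shamir, 2026))**.** *For fully connected networks with $L\ge2$ and fixed 1-Lipschitz activations that vanish at zero, and for $\epsilon\le\rho$,*

$$N(\epsilon)\le C\Big(\frac\rho\epsilon\Big)^4\ \sum_{l=1}^{L-1}r_lr_{l+1}\ \log^3\Big(\frac{2(L+1)\rho}{\epsilon}\max_l\sqrt{r_l}\Big).\tag{5}$$

Our first result holds for CNNs and has the optimal power of $\epsilon$.

**Theorem 2.** *Let $\lambda=\log(3mLk_0\max_la_l\max_lr_l)$. The class (2) satisfies*

$$\hat R_m(\mathcal G)\le\frac{C\lambda^{11/2}}{\sqrt m}\ \rho\ \Big(\sum_{l=1}^Lr_lr_{l+1}\Big)^{1/2}\max_i\|\mathbf x_i\|_2 .\tag{6}$$

The proof is in Section 4. We make several remarks.

- Theorem 2 gives $N(\epsilon)=\tilde{\mathcal O}\big((\rho/\epsilon)^2\sum_lr_lr_{l+1}\big)$. Compared with (5), it halves the powers of both $1/\epsilon$ and $\rho$. For fully connected networks a rotation of the inputs gives $k_0\le m$, so no dimension appears in the bound.
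- With the operator norms fixed, no factor in (6) is exponential in the depth. For unit strides, $\rho_l=1$, $a_l=a$ and $b_l=b$, the ERC is $\tilde{\mathcal O}(ab^2\sqrt{L/m})$. The product bound contains $(ab^2)^{L/2}$.
- If a layer with $n$ output positions is treated as a dense matrix, its squared Frobenius norm is about $n\|\mathbf K_l\|_F^2$. In (6), weight sharing replaces $n$ by the overlap $\lceil a_l/s_l\rceil$.
- Theorem 1 allows activations that are not homogeneous. Theorem 2 does not cover them.

## 3 Code Based Lower Bound

At a fixed width, the number of parameters is linear in the filter size. One might therefore expect that the quadratic term $r_lr_{l+1}$ comes from the proof. We show that it is necessary.

**Theorem 3.** *There is a constant $C$ with the following property. Let $L\ge2$, $a\ge1$, $b\ge1$ and $r=ab^2\ge C$, and put*

$$\Lambda=\exp\big(C\sqrt{\log r\,\log\log r}\big)=r^{o(1)} .$$

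*Let $\mathcal G$ be the class of ReLU networks with $a_l=a$, $s_l=\rho_l=1$, $b_l=b$ and $k_0=4\lfloor b^2\rfloor+1$. Then $\mathcal G$ shatters at least $r^2/\Lambda$ inputs with margin $1/\Lambda$. These inputs have length $3a-2$ and norm at most one, and $r\Lambda$ channels per layer suffice. For every $m\ge r^2$ there is a sample in the unit ball with*

$$\hat R_m(\mathcal G)\ge\frac{ab^2}{\Lambda\sqrt m}.\tag{7}$$

The proof is in Section 5. Together, Theorems 2 and 3 have the following consequences.

- For these classes, at any fixed $L\ge2$ and for $\epsilon\le1/(2\Lambda)$,
$$N(\epsilon)=(ab^2)^{2\pm o(1)}/\epsilon^2$$
up to powers of $\log(1/\epsilon)$. The factor $\prod_l\sqrt{a_l}\,b_l$ is thus nearly attained by two layers even when they cannot amplify. Further layers do not raise the power of the filter size.
- Take $s_l=\rho_l=b_l=1$ and five input channels. A stack of $L$ layers with filters of size 3 has the same receptive field as two layers with filters of size $L+1$. The stack has $N(\epsilon)=\tilde{\mathcal O}(L/\epsilon^2)$. The two layers have $N(\epsilon)\ge L^{2-o(1)}/\epsilon^2$ in the above range of $\epsilon$. Small filters therefore give a nearly quadratic saving. The product bound ranks these two designs in the opposite order.
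- For $a=1$, Theorem 3 concerns fully connected networks, and shows that the fourth power of the Frobenius norm in (5) cannot be lowered. We are not aware of an earlier lower bound of this order. In particular, two hidden layers of width $k$ and operator norm one shatter $k^{2-o(1)}$ points with margin $k^{-o(1)}$.
- The input channels can be interleaved into one channel. The first layer then has filter size $ak_0$ and stride $k_0$, and $r_1$ is unchanged.

We do not know whether the factor $\sqrt L$ in (6) is necessary, or whether Theorem 3 holds with a constant margin.

## 4 Proof of Theorem 2

We approximate the network at accuracies $1,\frac12,\frac14,\dots$ simultaneously. Coarse approximations of a channel are cheap to describe, so we sample many of them. Fine corrections are expensive but small, so we sample few. This is the principle of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). The ideas of sampling hidden units, and of charging the sampling variance to the energy that a layer loses, are due to Shamir (2026).

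By homogeneity, assume $\rho_l=1$ and $\|\mathbf x_i\|_2\le1$. Let $\mathcal H=\ell_2(\mathbb Z)^m$ with $\|u\|^2=\frac1m\sum_i\|u_i\|_2^2$. An element of $\mathcal H$ records one channel on the whole sample. The inputs form $X\in\mathcal H^{k_0}$ with $\|X\|\le1$, and all layers act on the $m$ signals separately.

Let $\Xi u=\frac1m\sum_i\xi_iu_i$, applied to each channel. Then $\|\Xi\|\le1$ and

$$\hat R_m(\mathcal G)=\mathbb E_\xi\sup\|\Xi f^L(X)\|,\tag{8}$$

where the supremum is over the kernels.

### 4.1 FREQUENCY BANDS

Fix a layer and drop its index. Split each input channel into its $s$ *phases* $t\mapsto u(st+\varphi)$, $0\le\varphi<s$, and take Fourier transforms. The layer then becomes multiplication by the matrix valued *symbol*

$$\mathbf A(\theta)=\sum_{\tau=0}^{o-1}\mathbf A_\tau e(\tau\theta),\qquad\mathbf A_\tau=\big[\mathbf K[s\tau],\dots,\mathbf K[s\tau+s-1]\big],$$

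where missing taps are zero. We have $\sum_\tau\|\mathbf A_\tau\|_F^2\le r/o$.

Divide $[0,1]$ into $o$ equal intervals, called *bands*. A *cell* $c$ consists of a band, a phase and an input channel. Let $\mathbf P_c$ be the orthogonal projection onto that cell, acting on complex signals. These projections are mutually orthogonal and sum to the identity.

**Lemma 1.** *For some $D\le C\lambda$ that does not depend on the kernel, there is a real operator $\tilde{\mathbf W}$ whose symbol is a polynomial in $\theta$ of degree at most $D$ on each band, such that*

$$\|\tilde{\mathbf W}-\mathbf W\|\le\frac1{Lm},\qquad\sum_c\|\tilde{\mathbf W}\mathbf P_c\|^2\le23r .$$

*Proof.* Let $F$ be a column of $\mathbf A$. As in the large sieve (Gallagher, 1967), on each band $I$ we have

$$\sup_I\|F\|^2\le o\int_I\|F\|^2+2\int_I\|F\|\,\|F'\| .$$

Parseval's identity gives $\|F'\|_{L^2}\le2\pi o\|F\|_{L^2}$. Summing over the bands and the columns yields $\sum_c\|\mathbf W\mathbf P_c\|^2\le(1+4\pi)r\le14r$.

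On each band, replace $e(\tau\theta)$ by its Taylor polynomial of degree $D$ at the center of the band. This preserves the symmetry $\mathbf A(1-\theta)=\overline{\mathbf A(\theta)}$, so the resulting operator $\tilde{\mathbf W}$ is real. Each exponential changes by at most $\epsilon_D=\pi^{D+1}/(D+1)!$. By Cauchy–Schwarz,

$$\|\tilde{\mathbf W}-\mathbf W\|^2\le\sum_c\|(\tilde{\mathbf W}-\mathbf W)\mathbf P_c\|^2\le\epsilon_D^2\,o\,r .$$

This is at most $(Lm)^{-2}$ for a suitable $D\le C\lambda$. The second claim follows from $(\sqrt{14r}+1)^2\le23r$. ∎

Put $\mathbf B_l=(1+1/L)^{-2}\tilde{\mathbf W}_l$, $h_0=X$ and $h_l=\Phi_l(\mathbf B_lh_{l-1})$. Replacing every $\mathbf W_l$ by $\tilde{\mathbf W}_l$ changes $f^L(X)$ by at most $(1+\frac1{Lm})^L-1\le2/m$. Since $(1+1/L)^{2L}\le8$, homogeneity gives

$$\|\Xi f^L(X)\|\le8\|\Xi h_L\|+2/m .\tag{9}$$

Moreover $\|\mathbf B_l\|\le(1+1/L)^{-1}$. The energy lost in layer $l$ therefore satisfies

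$$\mathcal E_l(u):=\|u\|^2-\|\mathbf B_lu\|^2\ \ge\ \|u\|^2/(2L).\tag{10}$$

### 4.2 SAMPLING ONE LAYER

The next lemma is a convolutional counterpart of Lemma 2 in Shamir (2026). The additional difficulty is that the leading singular vectors of the layer vary with the frequency.

**Lemma 2.** *For $0<\delta\le1$ there is a random operator $\mathbf R$, with finitely many values, such that:*

*(a) $\mathbb E\,\mathbf B\mathbf R=\mathbf B$, and $\mathbb E\|(\mathbf B\mathbf R-\mathbf B)u\|^2\le\delta\,\mathcal E(u)$ for every $u$;*

*(b) the symbol of $\mathbf R$ is constant on each band, and $\mathbf R\mathbf P_c\ne0$ for at most $Cr(\lambda^3+\lambda/\delta)$ cells.*

*Proof.* We use importance sampling in the following form. Suppose that $\sum_c\|\mathbf T\mathbf P_c\|^2\le\kappa$. Draw cells $c_1,\dots,c_t$ independently, with probabilities $\pi_c$ proportional to $\|\mathbf T\mathbf P_c\|^2$. Call $\mathbf S=\frac1t\sum_i\mathbf P_{c_i}/\pi_{c_i}$ a *sampler* for $\mathbf T$; if $\mathbf T=0$, take $\mathbf S=0$. Then

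$$\mathbb E\,\mathbf T\mathbf S=\mathbf T,\qquad\mathbb E\|(\mathbf T\mathbf S-\mathbf T)u\|^2\le\frac1t\sum_{c:\,\pi_c>0}\frac{\|\mathbf T\mathbf P_cu\|^2}{\pi_c}\le\frac\kappa t\|u\|^2 .\tag{11}$$

*A projection of small rank.* Let $\mathbf G=\mathbf B^*\mathbf B$. Choose an integer $p\le C\lambda$ such that $M=2Dp+1$ satisfies $M2^{-p}\le1/(2L)$. On each band, the symbol $\mathbf G(\theta)^p$ is a polynomial of degree less than $M$.

In each closed band $I$, choose $M$ nodes that maximize the absolute value of the Vandermonde determinant. Their Lagrange polynomials are bounded by one on $I$. Let $\mathbf Q_I$ be the orthogonal projection onto the span of all eigenvectors of $\mathbf G(\theta)$ with eigenvalue above $1/2$, where $\theta$ ranges over these nodes. Let $\mathbf Q$ be the operator with symbol $\mathbf Q_I$ on $I$. Each node contributes at most $2\operatorname{tr}\mathbf G(\theta)$ dimensions, so

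$$\sum_c\|\mathbf Q\mathbf P_c\|^2=\sum_I\operatorname{rank}\mathbf Q_I\le2M\sum_c\|\mathbf B\mathbf P_c\|^2\le46Mr .$$

At the nodes, $\|(\mathbf I-\mathbf Q_I)\mathbf G(\theta)^p\|\le2^{-p}$. Interpolation gives $\|(\mathbf I-\mathbf Q)\mathbf G^p\|\le M2^{-p}\le1/(2L)$. We also have $(1-x^p)^2\le p(1-x)$ on $[0,1]$. With (10), these two facts give

$$\|(\mathbf I-\mathbf Q)u\|^2\le2\|(\mathbf I-\mathbf G^p)u\|^2+\frac{\|u\|^2}{2L^2}\le3p\,\mathcal E(u).\tag{12}$$

*Removing the component in the range of $\mathbf Q$.* Take independent samplers $\mathbf S_1,\dots,\mathbf S_p$ for $\mathbf Q$, each with $\lceil92Mr\rceil$ cells. Put $u_0=u$ and $u_j=(\mathbf I-\mathbf Q\mathbf S_j)u_{j-1}$, and write $u_p=\mathbf Yu$. Then

$$(\mathbf I-\mathbf Q)u_j=(\mathbf I-\mathbf Q)u,\qquad\mathbf Qu_j=(\mathbf Q-\mathbf Q\mathbf S_j)u_{j-1}.$$

By (11) and (12), $\mathbb E\|u_j\|^2\le3p\,\mathcal E(u)+\frac12\mathbb E\|u_{j-1}\|^2$. Hence

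$$\mathbb E\|\mathbf Yu\|^2\le6p\,\mathcal E(u)+2^{-p}\|u\|^2\le7p\,\mathcal E(u).$$

*Sampling the remainder.* Take an independent sampler $\mathbf S_0$ for $\mathbf B$ with $\lceil161pr/\delta\rceil$ cells, and set $\mathbf R=\mathbf I-\mathbf Y+\mathbf S_0\mathbf Y$. Then $\mathbf B\mathbf R-\mathbf B=(\mathbf B\mathbf S_0-\mathbf B)\mathbf Y$, and (11) proves (a).

The symbols of $\mathbf Q$ and of the samplers are constant on each band. If a cell $c$ is never drawn, then $\mathbf Y\mathbf P_c=\mathbf P_c$ and $\mathbf R\mathbf P_c=0$. Counting the draws proves (b). ∎

We record what (b) says about the output. For $w\in\mathcal H$, a band $I$ and a phase $\varphi$, let $\hat w_\varphi$ be the Fourier transform of that phase of $w$. Consider the signals with Fourier transforms

$$\mathbb 1_I(\theta)\,\theta^d\,\hat w_\varphi(\theta),\qquad d=0,\dots,D.$$

Let $V(w,I,\varphi)\subset\mathcal H$ be the real span of their real and imaginary parts. Its dimension is at most $2D+2$, and it does not change when $w$ is multiplied by a positive number.

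By (b), every channel of $\operatorname{Re}\mathbf B\mathbf Ru$ lies in the sum of the spaces $V(w,I,\varphi)$ over the cells with $\mathbf R\mathbf P_c\neq0$. Here $w$ is the channel of $u$ that the cell specifies.

### 4.3 APPROXIMATIONS AT ALL ACCURACIES

Set

$$J=\lceil\log_4m\rceil,\qquad\delta_j=\frac{4^{-j}}{12(J+1)},\qquad\eta^2=\frac{4^{-J}}{4L}.$$

For every subspace $V\subset\mathcal H$ of finite dimension $d\geq 1$, fix an orthonormal basis. Let $\mathcal N(V)$ consist of the vectors whose coordinates lie in $[-1,1]$ and are multiples of $1/\lceil\sqrt d/\eta\rceil$. Put $\mathcal N(\{0\})=\{0\}$.

To *round* a nonzero $y\in V$, round each coordinate of $y/\|y\|$ randomly and without bias to an adjacent grid value, and multiply by $\|y\|$. Zero is rounded to zero. The result $z$ is a nonnegative multiple of an element of $\mathcal N(V)$, with $\mathbb Ez=y$ and $\|z-y\|\le\eta\|y\|$.

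We now define random approximations $h_l^j$ of $h_l$ at the levels $j=0,\dots,J$. Put $h_0^j=X$, $h_l^{-1}=0$ and $\Delta_l^j=h_l^j-h_l^{j-1}$. At layer $l$, for all $0\le i\le j\le J$, draw independent operators $\mathbf R_l^{j,i}$ from Lemma 2 with $\delta=\delta_{j-i}$, and form

$$y_l^j=\sum_{i=0}^j\operatorname{Re}\mathbf B_l\mathbf R_l^{j,i}\Delta_{l-1}^i .\tag{13}$$

The operator $\mathbf R_l^{j,i}$ uses at most $Cr_l\lambda^34^{j-i}$ cells. Each of these cells specifies one channel of $h_{l-1}^i$ and one of $h_{l-1}^{i-1}$, and thus two spaces $V(w,I,\varphi)$. Let $V_l^j$ be the sum of all these spaces over $i\le j$. It contains every channel of $y_l^j$, and

$$\dim V_l^j\le Cr_l\lambda^44^j,\qquad\log|\mathcal N(V_l^j)|\le Cr_l\lambda^54^j .\tag{14}$$

Round each channel of $y_l^j$ in $V_l^j$, using fresh randomness, to obtain $z_l^j$. Finally put $h_l^j=\Phi_l(z_l^j)$.

**Lemma 3.** *We have $\mathbb E\|h_L^J-h_L\|^2\le4^{-J}$, and $\mathbb E\|\Delta_L^j\|^2\le5\cdot4^{-j}$ for $0\le j\le J$.*

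*Proof.* Let $\zeta_l^j=z_l^j-\mathbf B_lh_{l-1}^j$, and $\zeta_l^{-1}=0$. Conditionally on the earlier layers, the errors $\zeta_l^0,\dots,\zeta_l^J$ are independent and have mean zero. Define the total noise and the total lost energy at level $j$ by

$$N_j=\sum_{l=1}^L\mathbb E\|\zeta_l^j\|^2,\qquad E_j=\sum_{l=1}^L\mathbb E\,\mathcal E_l(\Delta_{l-1}^j).$$

Both are finite. The maps $\mathbf B_l$ and $\Phi_l$ are 1-Lipschitz and fix zero, and all cross terms have mean zero. Induction on $l$ therefore gives

$$\mathbb E\|h_l^j-h_l\|^2\le N_j,\qquad\mathbb E\|y_l^j\|^2\le\mathbb E\|z_l^j\|^2\le1+N_j .\tag{15}$$

For the same reasons,

$$\mathbb E\|\Delta_l^j\|^2\le\mathbb E\|\Delta_{l-1}^j\|^2-\mathbb E\,\mathcal E_l(\Delta_{l-1}^j)+\mathbb E\|\zeta_l^j\|^2+\mathbb E\|\zeta_l^{j-1}\|^2 .$$

Summing over the layers yields

$$E_j+\mathbb E\|\Delta_L^j\|^2\le\mathbb 1_{j=0}+N_j+N_{j-1}.\tag{16}$$

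In the other direction, Lemma 2(a), the conditional independence of the terms in (13), and (15) give

$$N_j\le\sum_{i=0}^j\delta_{j-i}E_i+L\eta^2(1+N_j).\tag{17}$$

Let $A=\max_j4^jN_j$. By (16), $4^iE_i\le1+5A$. Multiplying (17) by $4^j$ and maximizing over $j$, we obtain

$$A\le\frac{1+5A}{12}+\frac{1+A}4=\frac13+\frac23A .$$

Thus $A\le1$, and the claims follow from (15) and (16). ∎

### 4.4 COUNTING

Write $\Sigma=\sum_{l=1}^Lr_lr_{l+1}$.

**Lemma 4.** *For each $j\le J$ there is a family $\mathcal P_j$ of subspaces of $\mathcal H$ of dimension at most two, with $\log|\mathcal P_j|\le C\lambda^94^j\Sigma$, that has the following property. For every network in the class and every outcome of the construction, each channel of $\Delta_L^j$ lies in a member of $\mathcal P_j$.*

*Proof.* Let $T_l$ be the number of tuples $(V_l^0,\dots,V_l^j)$ that can occur, over all networks and all outcomes.

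Let $l\ge2$ and fix the tuple of layer $l-1$. By homogeneity, each channel of $h_{l-1}^i$ is a positive multiple of $\Phi_{l-1}(w)$ for some $w\in\mathcal N(V_{l-1}^i)$, possibly $w=0$. For $j'\le j$, the space $V_l^{j'}$ is therefore determined by one list for each $i\le j'$. This list has at most $Cr_l\lambda^34^{j'-i}$ entries, and each entry consists of:

- a band and a phase, for which there are $o_ls_l\le2a_l$ choices;
- an element of $\mathcal N(V_{l-1}^i)$ and, if $i\ge1$, an element of $\mathcal N(V_{l-1}^{i-1})$.

The indices of the sampled channels are not needed, which is why the width does not appear. By (14), the logarithm of the number of possible entries is at most $Cr_{l-1}\lambda^54^i$. Hence

$$\log T_l-\log T_{l-1}\le C\sum_{j'\le j}\sum_{i\le j'}r_l\lambda^34^{j'-i}\cdot r_{l-1}\lambda^54^i\le C\lambda^94^jr_{l-1}r_l .$$

For $l=1$, an entry consists of a band, a phase and one of the $k_0$ channels of $X$. Thus $\log T_1\le C\lambda^44^jr_1$.

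Finally, each channel of $\Delta_L^j$ lies in the span of $\Phi_L(w)$ and $\Phi_L(w')$, where $w\in\mathcal N(V_L^j)$ and $w'\in\mathcal N(V_L^{j-1})$, or $w'=0$ if $j=0$. This choice adds at most $C\lambda^54^jr_L$ to the logarithm. ∎

*Proof of Theorem 2.* Let $Z_j$ be the largest operator norm of $\Xi$ restricted to a member of $\mathcal P_j$. For a unit vector $u\in\mathcal H$, Hoeffding's inequality in Hilbert space (Pinelis, 1994, Theorem 3.5) gives

$$\mathbb P(\|\Xi u\|>t)\le2\exp(-mt^2/2).$$

A union bound over orthonormal bases of the members of $\mathcal P_j$ yields

$$\mathbb E_\xi Z_j\le C\lambda^{9/2}2^j\sqrt{\Sigma/m}.\tag{18}$$

Fix the signs and a network. Since $h_L^J=\sum_j\Delta_L^j$, Lemma 4 applied to each channel gives

$$\|\Xi h_L\|\le\|h_L-h_L^J\|+\sum_{j=0}^JZ_j\|\Delta_L^j\| .$$

Average over the randomness of the construction. By Lemma 3,

$$\|\Xi h_L\|\le2^{-J}+\sqrt5\sum_{j=0}^J2^{-j}Z_j .$$

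The right side does not depend on the network. Combining it with (8), (9) and (18), and using $2^{-J}\le m^{-1/2}$ and $J+1\le C\lambda$, proves (6). ∎

## 5 Proof of Theorem 3

The first layer will store about $r$ vectors of length about $r$. Reading one coordinate of such a vector would give a margin of only $r^{-1/2}$. We therefore store codewords in which each message bit can be recovered at many positions by the same sparse filter. The input selects a codeword and supplies the filter.

### 5.1 THE CODE

We use the classical decoding of Reed–Muller codes along lines; see Yekhanin (2012). Locally decodable codes have been related to Rademacher averages in other settings by Briët et al. (2012; 2017).

**Lemma 5.** *For every sufficiently large $n$ there are*

- *a prime $q$ with $\log n\le q\le2\exp(\sqrt{\log n\log\log n})$,*
- *a set $T\subset\mathbb Z_n$ and an index set $U$ with $|T|\ge|U|\ge n/q^3$,*
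- *sets $D_u\subset\mathbb Z_n$ of size $q$, for $u\in U$,*

*with the following property. For every $y\in\{0,1\}^U$ there is $c:\mathbb Z_n\to\mathbb Z\cap(-q/2,q/2)$ such that*

$$\sum_{\tau\in D_u}c(t+\tau)\equiv y_u\pmod q\qquad(t\in T,\ u\in U),\tag{19}$$

$$\Big|\sum_{t\in\mathbb Z_n}c(t)e(-wt/n)\Big|\le q^2\sqrt n\qquad(w\in\mathbb Z_n).\tag{20}$$

*Proof.* Choose a prime $q$ between $\exp(\sqrt{\log n\log\log n})$ and twice that number. Let $d$ be the largest integer with $(2q)^d\le n$. For large $n$ we have $2\le d\le\sqrt{\log n/\log\log n}$, and so $(2d)^d\le q$.

Embed $\{0,\dots,2q-1\}^d$ in $\mathbb Z_n$ by $\iota(x)=\sum_jx_j(2q)^{j-1}$. With $h=\lfloor(q-1)/(d-1)\rfloor$, put

$$T=\iota\big(\{0,\dots,q-1\}^d\big),\qquad U=\{1\}\times\{0,\dots,h\}^{d-1},\qquad D_u=\{\iota(\alpha u\bmod q):\alpha\in\mathbb F_q\}.$$

Since $n<(2q)^{d+1}$, we have

$$|T|\ge|U|\ge(q/d)^{d-1}\ge\frac n{q^2(2d)^d}\ge\frac n{q^3}.$$

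Interpolation on the grid $\{0,\dots,h\}^{d-1}$ requires total degree at most $q-1$. After homogenizing with the first variable, we obtain a homogeneous polynomial $P_0$ over $\mathbb F_q$ of degree $q-1$ with $P_0(u)=-y_u$ on $U$. Let $P=P_0+P_1$, where $P_1$ is a uniformly random polynomial of total degree at most $q-2$. Define $c(\iota(x))$ as the representative of $P(x)$ in $(-q/2,q/2)$, and put $c=0$ outside the range of $\iota$.

The sum $\sum_{\alpha\in\mathbb F_q}\alpha^j$ is $0$ for $0\le j\le q-2$, and is $-1$ for $j=q-1$. Therefore

$$\sum_{\alpha\in\mathbb F_q}P(x+\alpha u)=-P_0(u)=y_u .$$

Adding an element of $T$ and an element of $D_u$ produces no carries in base $2q$. This proves (19) for every choice of $P_1$.

The sum in (20) has the form $\sum_{x\in\mathbb F_q^d}\beta_xc(\iota(x))$ with $|\beta_x|\le2^d$. Thus $\sum_x|\beta_x|^2\le2^dn\le qn$. The values $c(\iota(x))$, $x\in\mathbb F_q^d$, are symmetric and bounded by $q/2$. They are $(q-1)$-wise independent, because polynomials of degree at most $q-2$ interpolate arbitrary values at any $q-1$ points.

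The moment of even order $q-1$ is therefore the same as for independent values. By Khintchine's inequality, the $L^{q-1}$ norm of the sum is at most $\sqrt q\cdot\frac q2\cdot\sqrt{qn}=q^2\sqrt n/2$. For each $w$, (20) fails with probability at most $2^{-(q-1)}<1/n$. Some choice of $P_1$ thus satisfies (20) for all $w$. ∎

We also need a standard approximation of a product by ReLU units. We identify $\mathbb C^3$ with $\mathbb R^6$.

**Lemma 6.** *For $0<\epsilon\le1$ there are at most $C/\epsilon$ vectors $\omega_j\in\mathbb R^7$ and numbers $\alpha_j\in\mathbb C$, with $\sum_j\|\omega_j\|^2\le C$ and $\sum_j|\alpha_j|^2\le C$, such that*

$$\Big|\sum_j\alpha_j\big[\langle\omega_j,(z_1,z_2,z_3,1)\rangle\big]_+-z_1\bar z_2z_3\Big|\le\epsilon\qquad\text{whenever }|z_1|,|z_2|,|z_3|\le1 .$$

*Proof.* By polarization, $z_1\bar z_2z_3$ is a fixed complex linear combination of cubes of real linear forms. We may scale these forms so that they are bounded by one on the domain. For $|t|\le1$,

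$$t^3=\int_0^16\beta\big([t-\beta]_+-[-t-\beta]_+\big)\,d\beta .$$

A Riemann sum with $M$ terms has error at most $C/M$. Split each weight $1/M$ into a factor $M^{-1/2}$ inside the ReLU and a factor $M^{-1/2}$ outside it. ∎

### 5.2 THE NETWORK

Put $k=\lfloor b^2\rfloor$ and $n=ak$, so that $r/2\le n\le r$. Apply Lemma 5 with this $n$.

We first work with signals of period $a$, with squared norm $\frac1a\sum_{t=0}^{a-1}\|u(t)\|^2$. A complex channel stands for two real channels. For $w\in\mathbb Z_n$, define

$$\chi_w(t)=e(wt/a),\qquad\phi_w(t)=k^{-1/2}\big(e(w(kt+j)/n)\big)_{j=0}^{k-1}.$$

The signals $\phi_w$ form an orthonormal basis of the periodic signals with $k$ complex channels. A shift by one position multiplies both $\phi_w$ and $\chi_w$ by $e(w/a)$.

*Inputs.* Let $\mu_u(w)=\frac1q\sum_{\tau\in D_u}e(w\tau/n)$, so that $|\mu_u(w)|\le1$. For $\nu\in\mathbb Z_n$ and $u\in U$, put

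$$\mathbf x_{\nu,u}=\Big(\phi_\nu,\ \ n^{-1/2}\sum_w\mu_u(w)\phi_w,\ \ 1\Big).$$

These $n|U|\ge n^2/q^3$ inputs have $4k+1$ real channels and norm at most $\sqrt3$.

Fix labels $y_{\nu,u}\in\{0,1\}$. Let $c_\nu$ be the codeword of $(y_{\nu,u})_{u\in U}$. By (20),

$$c_\nu(t)=\frac{q^2}{\sqrt n}\sum_w\gamma_{\nu w}e(wt/n),\qquad|\gamma_{\nu w}|\le1 .$$

Consequently,

$$H_{\nu,u}(t):=\sum_{\tau\in D_u}c_\nu(t+\tau)=\frac{q^3}{\sqrt n}\sum_w\gamma_{\nu w}\mu_u(w)e(wt/n).\tag{21}$$

*First layer.* Choose signs $\sigma_{\nu w}$ such that both $n\times n$ matrices $(\sigma_{\nu w})$ and $(\sigma_{\nu w}\gamma_{\nu w})$ have operator norm at most $C\sqrt n$. Independent random signs work with positive probability. Indeed, a real $n\times n$ matrix with independent centered entries in $[-1,1]$ has norm at most $C\sqrt n$ with probability at least $1-2\exp(-n)$ (Vershynin, 2018, Theorem 4.4.5).

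Define three linear maps into signals with $n$ complex channels, indexed by $w$:

$$(\mathbf T_1\phi_\nu)_w=\frac{\sigma_{\nu w}\gamma_{\nu w}}{\sqrt n}\chi_\nu,\qquad(\mathbf T_2\phi_\nu)_w=\frac{\sigma_{\nu w}}{\sqrt n}\chi_\nu,\qquad(\mathbf T_3\phi_\nu)_w=\mathbb 1_{w=\nu}\,\chi_\nu .$$

All three commute with the shift, and $\mathbf T_3$ is an isometry. The maps $\mathbf T_1$ and $\mathbf T_2$ are block diagonal over the residues of $\nu$ modulo $a$. Their blocks are submatrices of the two matrices above, divided by $\sqrt n$, so their norms are at most $C$.

Apply $\mathbf T_1$ and $\mathbf T_2$ to the first part of the input, and $\mathbf T_3$ to the second part. Copy the last input channel to every $w$ with weight $n^{-1/2}$. On the input $\mathbf x_{\nu,u}$, the group of channels with index $w$ then holds

$$n^{-1/2}\big(\sigma_{\nu w}\gamma_{\nu w}\chi_\nu,\ \ \sigma_{\nu w}\chi_\nu,\ \ \mu_u(w)\chi_w,\ \ 1\big).$$

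Feed each group into the ReLU units of Lemma 6, with $\epsilon=q^{-5}/4$. One further unit copies the constant channel. The linear part of this layer commutes with the shift and has norm at most $C$.

*Second layer.* Combine the units of group $w$ with the coefficients $\alpha_j$. In the product $z_1\bar z_2z_3$, the sign $\sigma_{\nu w}$ and the oscillation $\chi_\nu$ cancel. We obtain a channel $F_w$ with

$$\big|F_w(t)-n^{-1/2}\gamma_{\nu w}\mu_u(w)\chi_w(t)\big|\le\epsilon\,n^{-1/2}.$$

Hence $\mathbf T_3^*F$ is within $\epsilon$ in norm of $n^{-1/2}\sum_w\gamma_{\nu w}\mu_u(w)\phi_w$. Write the value of $q^3\operatorname{Re}\mathbf T_3^*F$ at position $t$ and channel $j$ as $k^{-1/2}\tilde H(kt+j)$. By (21),

$$\sum_{t\in\mathbb Z_n}|\tilde H(t)-H_{\nu,u}(t)|^2\le nq^6\epsilon^2 .\tag{22}$$

The second layer has the channels

$$k^{-1/2}\big[\tilde H(kt+j)-i\big]_+,\qquad0\le j<k,\quad i\in\mathbb Z,\ |i|\le q^2,$$

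where the offsets come from the constant channel. Its linear part commutes with the shift, has norm at most $Cq^4$, and factors through $k+1$ real channels.

*Output.* Let $\psi$ equal one at the integers $z\equiv1\pmod q$ with $|z|<q^2$, equal zero at all other integers, and be linear in between. It is nonnegative and 1-Lipschitz, and

$$\psi(z)=\sum_{|i|\le q^2}\beta_i[z-i]_+,\qquad|\beta_i|\le2 .$$

A linear classifier on the positions $0,\dots,a-1$ of the second layer, with Euclidean norm $\|\beta\|_2\sqrt{k/|T|}$, computes

$$g(\mathbf x_{\nu,u})=\frac1{|T|}\sum_{t\in T}\psi(\tilde H(t)).$$

Since $|H_{\nu,u}|<q^2$, (19) gives $\psi(H_{\nu,u}(t))=y_{\nu,u}$ on $T$. By (22) and Cauchy–Schwarz,

$$|g(\mathbf x_{\nu,u})-y_{\nu,u}|\le\sqrt{n/|T|}\;q^3\epsilon\le\tfrac14 .\tag{23}$$

If $L\ge3$, let the third layer form the $k$ nonnegative channels $k^{-1/2}\psi(\tilde H(kt+j))$, using one tap. Let all later layers be identities, which have operator norm one and kernel norm $\sqrt k\le b$. A classifier of norm $\sqrt{k/|T|}$ then computes the same $g$.

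*Normalization.* A real linear map on signals of period $a$ that commutes with the shift is a convolution with $a$ taps. Suppose that it has norm $\kappa$ on periodic signals, and let $\mathbf A$ be its symbol. Then $\|\mathbf A(j/a)\|\le\kappa$ for all $j$. For each layer above other than the identities, $\kappa\le Cq^4$ and these matrices have rank at most $5k$. Parseval's identity gives

$$\|\mathbf K\|_F^2=\frac1a\sum_{j=0}^{a-1}\|\mathbf A(j/a)\|_F^2\le5b^2\kappa^2 .$$

For the norm on $\ell_2$, use the interpolation formula

$$\mathbf A(\theta)=\sum_{j=0}^{a-1}\mathbf A(j/a)\,\mathcal D(\theta-j/a),\qquad\mathcal D(\theta)=\frac1a\sum_{\tau=0}^{a-1}e(\tau\theta).$$

Since $\sum_j|\mathcal D(\theta-j/a)|\le C\log(2a)\le Cq$, we get $\|\mathbf W\|\le Cq\kappa$. Dividing each of these two or three layers by $Cq^5$ therefore enforces the constraints on the layers in (2).

Next truncate the inputs to the positions $0,\dots,3a-3$. This does not affect the outputs at the positions $0,\dots,a-1$. The truncated inputs have $\ell_2$ norm at most $3\sqrt a$. The product of this bound and the norm of the classifier is at most $Cq\sqrt{n/|T|}\le Cq^{5/2}$. Divide the inputs by $3\sqrt a$ and normalize the classifier.

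By homogeneity, these scalings multiply $g$ by a factor of at least $q^{-C}$ that does not depend on the labels. By (23), the $n|U|$ inputs are shattered with a margin $\gamma\ge q^{-C}$. Every layer has at most $Cnq^5$ channels.

*The ERC.* Let $M=n|U|\le r^2\le m$. Form a sample that contains each of the $M$ inputs at least $\lfloor m/M\rfloor$ times. Let $S_j$ be the sum of the signs $\xi_i$ over the copies of the $j$-th input.

Consider the two networks that realize the labeling $\mathbb 1_{S_j>0}$ and its complement. Their values of $\sum_i\xi_ig(\mathbf x_i)$ differ by at least $2\gamma\sum_j|S_j|$. The supremum in (4) is therefore at least $\gamma\sum_j|S_j|$. Khintchine's inequality gives $\mathbb E|S_j|\ge\sqrt{m/(4M)}$, so

$$\hat R_m(\mathcal G)\ge\frac\gamma2\sqrt{\frac Mm}.$$

Since $M\ge r^2/(4q^3)$, all claims of Theorem 3 follow when the constant in $\Lambda$ is large enough. ∎

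## REFERENCES

Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian Complexities: Risk Bounds and Structural Results. *J. Mach. Learn. Res.*, 3:463–482, 2002.

Peter L. Bartlett, Dylan J. Foster, and Matus Telgarsky. Spectrally-Normalized Margin Bounds for Neural Networks. *Adv. Neural Inf. Process. Syst.*, 2017.

Jop Briët, Assaf Naor, and Oded Regev. Locally Decodable Codes and the Failure of Cotype for Projective Tensor Products. *Electron. Res. Announc. Math. Sci.*, 19:120–130, 2012.

Jop Briët, Zeev Dvir, and Sivakanth Gopi. Outlaw Distributions and Locally Decodable Codes. *Proc. Innov. Theor. Comput. Sci.*, 2017.

Patrick X. Gallagher. The Large Sieve. *Mathematika*, 14:14–20, 1967.

Michael B. Giles. Multilevel Monte Carlo Path Simulation. *Oper. Res.*, 56(3):607–617, 2008.

Noah Golowich, Alexander Rakhlin, and Ohad Shamir. Size-Independent Sample Complexity of Neural Networks. *Proc. Conf. Learn. Theory*, 2018.

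Stefan Heinrich. Multilevel Monte Carlo Methods. *Large-Scale Scientific Computing*, LNCS 2179, pp. 58–67, 2001.

Antoine Ledent, Waleed Mustafa, Yunwen Lei, and Marius Kloft. Norm-Based Generalisation Bounds for Multi-Class Convolutional Neural Networks. *Proc. AAAI*, 2021. arXiv:1905.12430.

Philip M. Long and Hanie Sedghi. Generalization Bounds for Deep Convolutional Neural Networks. *Int. Conf. Learn. Represent.*, 2020.

Behnam Neyshabur, Ryota Tomioka, and Nathan Srebro. Norm-Based Capacity Control in Neural Networks. *Proc. Conf. Learn. Theory*, 2015.

Behnam Neyshabur, Srinadh Bhojanapalli, and Nathan Srebro. A PAC-Bayesian Approach to Spectrally-Normalized Margin Bounds for Neural Networks. *Int. Conf. Learn. Represent.*, 2018.

Iosif Pinelis. Optimum Bounds for the Distributions of Martingales in Banach Spaces. *Ann. Probab.*, 22(4):1679–1706, 1994.

Ohad Shamir. A Sample Complexity Bound for Deep Neural Networks with Frobenius and Operator Norm Constraints. *arXiv:2612.08890*, Dec 2026.

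Karen Simonyan and Andrew Zisserman. Very Deep Convolutional Networks for Large-Scale Image Recognition. *Int. Conf. Learn. Represent.*, 2015.

Jure Sokolić, Raja Giryes, Guillermo Sapiro, and Miguel R. D. Rodrigues. Lessons from the Rademacher Complexity for Deep Learning. Workshop paper, 2016.

Gal Vardi, Ohad Shamir, and Nathan Srebro. The Sample Complexity of One-Hidden-Layer Neural Networks. *arXiv:2202.06233*, 2022.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Sergey Yekhanin. Locally Decodable Codes. *Found. Trends Theor. Comput. Sci.*, 6(3):139–255, 2012.
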